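# Shellings of Quasipolyhedral Sets in Linear Semiinfinite Inequality Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the dimensions in which the Bruggesser–Mani theorem on the shellability of polytopes extends to the solution sets of p-systems, assumed full-dimensional and line-free. In dimension at most three these sets are always shellable. In any dimension they are shellable if the facets are bounded and the minimal system is Farkas–Minkowski. From dimension four on, neither of these two hypotheses suffices alone. In particular, for each $n\ge4$ we construct a p-system in $\mathbb R^n$ with bounded facets such that, however the facets are enumerated, the $(n-3)$rd Betti number of the union of the first $j$ facets tends to infinity with $j$.

## 1. INTRODUCTION

Consider a consistent system $\sigma=\{a_t\cdot x\ge b_t,\ t\in T\}$ in $\mathbb R^n$, where $T$ may be infinite. Marchi, Puente, and Vera de Serio [9] call $\sigma$ a *p-system* if the cluster points of its normalized inequalities are strictly satisfied on the solution set $F$, and then call $F$ *p-polyhedral*. They proved that p-systems have the Weyl property. They also obtained an equivalent minimal subsystem as an increasing union of finite systems. Throughout this paper $F$ is $n$-dimensional and contains no line, so the inequalities of that subsystem correspond to the facets of $F$.

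The construction in [9] does not control how the facets selected at each stage fit together. For a polytope this can always be controlled: Bruggesser and Mani [6] ordered the facets in a *shelling*, in which each facet is attached to the earlier ones along a shellable part of its boundary. We ask whether the inequalities of a minimal p-system can always be listed in such an order.

The answer is affirmative for $n\le3$ and negative for every $n\ge4$. In any dimension, a p-polyhedral set with bounded facets is shellable if its minimal system is Farkas–Minkowski, or has at most one nontrivial cluster point. We give an explicit nonshellable Farkas–Minkowski example with unbounded facets. Our main result is a nonshellable example with bounded facets. For $n=4$ it yields a locally finite power diagram of $\mathbb R^3$, with bounded cells, in which some finite set of cells lies in no simply connected finite union of cells.

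Sets that are locally polyhedra were studied by Klee [8]. Anderson, Goberna, and López extended the Weyl property to locally polyhedral systems [1] and developed simplex methods on their solution sets [2]. Balla, Joswig, and Weis [4] shell compactified boundaries of unbounded polyhedra with finitely many facets. Ziegler [12] showed that a badly chosen partial shelling of a 4-polytope may get stuck, and he surveys the nonshellable balls, many of which come from knots. Our obstruction is related to these in its use of links, but it affects every enumeration of the facets, even though each bounded part of our boundaries lies in the boundary of a polytope. We know of no earlier nonshellable example of this kind.

The paper is organized as follows. Section 2 contains definitions and two lemmas. Section 3 gives the positive results, which adapt classical arguments. The Farkas–Minkowski example is presented in Section 4, and the main construction in Section 5.

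## 2. PRELIMINARIES AND NOTATION

We identify an inequality with its vector $(a;b)\in\mathbb R^{n+1}$. The *reduced system* of $\sigma$ is obtained by discarding trivial inequalities, scaling the others to norm one, and removing repetitions. Its cluster points are called the cluster points of $\sigma$. Thus $\sigma$ is a p-system if $a\cdot x>b$ for each cluster point $(a;b)$ and each $x\in F$. The cluster point $(0;-1)$ is called *trivial*.

A system is *minimal* if no inequality can be removed without enlarging $F$. It is *Farkas–Minkowski* (FM) if the convex cone generated by its vectors and $(0;-1)$ is closed.

A closed convex set is *quasipolyhedral* if its nonempty intersections with polytopes are polytopes. The boundary of such a set is a locally finite union of facets meeting face to face. It is homeomorphic to $S^{n-1}$ if $F$ is bounded, and to $\mathbb R^{n-1}$ otherwise. We denote by $\sigma_F$ the system of normalized facet inequalities, by $F_t$ the facet of index $t$, and by $C$ the recession cone of $F$.

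A p-system with bounded solution set defines a polytope [9, Theorem 3.5], so p-polyhedral sets are quasipolyhedral. By compactness, a p-system has an active nontrivial inequality at each boundary point. Hence it contains every facet inequality, and the minimal reduced p-system defining $F$ is $\sigma_F$.

**LEMMA 2.1.** *Let $F$ be quasipolyhedral with bounded facets. Then*

*(i) $a_t\cdot r>0$ for each facet $F_t$ and each nonzero $r\in C$;*

*(ii) for each cluster point $(a;b)$ of $\sigma_F$ there is a nonzero $r\in C$ with $a\cdot r=0$;*

*(iii) $\sigma_F$ is a minimal p-system.*

*Proof.* If $a_t\cdot r=0$, then $F_t$ contains a ray. This proves (i).

Let distinct facet inequalities converge to $(a;b)$, and choose a point $x_k$ in the $k$th of these facets. Local finiteness gives $\|x_k\|\to\infty$. Any limit point $r$ of $x_k/\|x_k\|$ satisfies (ii).

The inequality $a\cdot x\ge b$ holds on $F$. If it were active somewhere, then $a\ne0$, and by (ii) it would define an unbounded proper face. That face would lie in a facet, which is impossible. Finally, a facet inequality is the only active one in the relative interior of its facet, so it cannot be removed. ∎

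**DEFINITION 2.2.** Let $F$ be a line-free quasipolyhedral set. If $\dim F=1$, any ordering of its endpoints is a *shelling*. If $\dim F\ge2$, a shelling is a finite or infinite sequence $G_1,G_2,\dots$ that lists each facet once and satisfies the following conditions:

(1) $G_1$ has a shelling;

(2) for $j\ge2$, the set $G_j\cap(G_1\cup\dots\cup G_{j-1})$ is the union of a nonempty initial segment of a shelling of $G_j$.

A nonempty finite sequence of distinct facets satisfying (1) and (2) is a *partial shelling*.

For polytopes this is the usual definition. Notice that every face of positive dimension of a shellable set is shellable. We will use the Bruggesser–Mani theorem in the following form [11, Theorem 8.12]: *if a point of the affine hull of a polytope lies outside the polytope and outside the affine hulls of its facets, then the facets visible from that point form an initial segment of a shelling.*

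**LEMMA 2.3.** *The union of a partial shelling is contractible, unless $F$ is bounded and the union is its whole boundary.*

*Proof.* We use induction on $n=\dim F$ and on the length $j$, the cases $n=1$ and $j=1$ being clear. The union $U$ of the first $j-1$ facets is contractible. The set $U\cap G_j$ is either contractible or the boundary sphere of a bounded $G_j$. In the first case $U\cup G_j$ is contractible. In the second, $H_{n-1}(U\cup G_j)\ne0$, which forces $U\cup G_j$ to be the whole boundary of a bounded $F$. ∎

## 3. SHELLABLE p-POLYHEDRAL SETS

The first proof follows the classical argument that two-dimensional partial shellings can be continued (see [7]).

**THEOREM 3.1.** *If $n\le3$, every $n$-dimensional line-free p-polyhedral set is shellable.*

*Proof.* For $n\le2$ the assertion is clear. In dimension two, moreover, any finite path of edges is an initial segment of a shelling. Bounded sets are polytopes, so we may assume that $n=3$ and that $\operatorname{bd}F$ is a topological plane.

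A *hole* of a finite union $W$ of facets is a bounded component of $\operatorname{bd}F\setminus W$. The number of holes is the rank of $H_1(W)$. Write $\widehat W$ for $W$ with its holes filled.

Let $U$ be the union of a partial shelling, and let $G\not\subset U$ be a facet sharing an edge with $U$. By Lemma 2.3, $U$ has no holes. By the Mayer–Vietoris sequence, the number of holes of $U\cup G$ is one less than the number of components of $U\cap G$. These holes contain a finite number $\nu(U,G)$ of facets. We show by induction on $\nu(U,G)$ that the partial shelling can be continued, by finitely many facets of $\widehat{U\cup G}$, so as to include $G$.

If $\nu(U,G)=0$, then $U\cap G$ is a path of edges, and $G$ can be appended.

Otherwise take a hole of $U\cup G$. Its frontier is not contained in $G$, so it contains a facet $G'$ sharing an edge with $U$. Clearly $\widehat{U\cup G'}\subset\widehat{U\cup G}$.

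Suppose that $G$ lay in a hole of $U\cup G'$. Then $G$ would be bounded, and the two filled sets would be equal, say to $W$. Each edge in the frontier of $W$ belongs to just one facet of $W$. That facet lies in both $U\cup G$ and $U\cup G'$, and hence in $U$. As $W\setminus U$ is bounded and nonempty, $U$ would have a hole, a contradiction.

Therefore $\nu(U,G')<\nu(U,G)$. By induction, we can continue to a partial shelling that includes $G'$ but not $G$. Its union $U'$ satisfies $\widehat{U'\cup G}=\widehat{U\cup G}$ and $\nu(U',G)<\nu(U,G)$, so the induction hypothesis applies again.

Any two facets are joined by a finite chain of facets sharing edges. Thus a partial shelling can be continued to include any prescribed facet. Doing so for each of the countably many facets in turn gives a shelling. ∎

In higher dimensions, the cluster points decide whether the method of Bruggesser and Mani applies.

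**THEOREM 3.2.** *Let $F$ be an unbounded, $n$-dimensional, line-free p-polyhedral set with bounded facets, $n\ge2$. Then $F$ is shellable if one of the following conditions holds:*

*(i) there is a nonzero $r\in C$ with $a\cdot r=0$ for every cluster point $(a;b)$ of $\sigma_F$;*

*(ii) there is a point $p$ with $a\cdot p=b$ for every cluster point $(a;b)$ of $\sigma_F$.*

*Proof.* There are infinitely many facets, so cluster points exist. Put $s_t(x)=a_t\cdot x-b_t$. Let $c_t=a_t\cdot r$ in case (i), and $c_t=-s_t(p)$ in case (ii). We first show that $c_t>0$. In case (i) this is Lemma 2.1(i).

In case (ii), take $x\in F$. Every cluster point satisfies $a\cdot(x-p)>0$, so $a_t\cdot(x-p)>0$ for all but finitely many $t$. Suppose that $x-p\notin C$. Fix a nonzero $r\in C$, and let $v$ be the last point of $C$ on the segment from $r$ to $x-p$. Only finitely many of the inequalities $a_t\cdot y\ge0$ defining $C$ fail on this segment, so $a_t\cdot v=0$ for some $t$. Lemma 2.1(i) gives $v=0$. Then $x-p$ is a negative multiple of $r$, contradicting $a\cdot(x-p)>0$. Hence $x-p\in C\setminus\{0\}$. Taking $x\in F_t$, we get $c_t=a_t\cdot(x-p)>0$.

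Choose $x^0\in\operatorname{int}F$ so that the numbers $\mu_t=s_t(x^0)/c_t$ are distinct. This excludes only countably many hyperplanes. Along a sequence of inequalities converging to a cluster point, $c_t$ tends to zero and $s_t(x^0)$ has a positive limit. Thus only finitely many $\mu_t$ lie below any bound, and we can list the facets as $G_1,G_2,\dots$ in increasing order of $\mu_t$.

Put $x(\mu)=x^0-\mu r$ in case (i), and $x(\mu)=(x^0+\mu p)/(1+\mu)$ in case (ii). For $\mu\ge0$, the number $s_t(x(\mu))$ has the sign of $\mu_t-\mu$. If $G_j=F_t$, then $y_j=x(\mu_t)$ lies in the affine hull of $G_j$. It violates the earlier inequalities and satisfies the later ones strictly.

A facet $G_j\cap G_i$ of $G_j$ is therefore visible from $y_j$ exactly when $i<j$. Moreover, if $x\in G_j\cap G_i$ for some $i<j$, the segment from $x$ to $y_j$ leaves $G_j$ at once, so $x$ lies on a visible facet. Hence $G_j\cap(G_1\cup\dots\cup G_{j-1})$ is the union of the facets of $G_j$ visible from $y_j$. The Bruggesser–Mani theorem completes the proof. ∎

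**COROLLARY 3.3.** *An $n$-dimensional line-free p-polyhedral set with bounded facets is shellable if $\sigma_F$ has at most one nontrivial cluster point, if $\sigma_F$ is FM, or if $C$ is a ray.*

*Proof.* We may assume that $F$ is unbounded and $n\ge2$. In the first and third cases, Lemma 2.1(ii) gives condition (i) of the theorem. If $\sigma_F$ is FM, each cluster point $(a;b)$ has $a=\sum\lambda_ta_t$, a finite sum with $\lambda_t\ge0$. Parts (i) and (ii) of Lemma 2.1 force all $\lambda_t$ to vanish, so the cluster point is trivial. ∎

## 4. AN FM p-SYSTEM WITHOUT SHELLINGS

Next we will see that the FM condition does not suffice when facets may be unbounded.

**EXAMPLE 4.1.** For a rational $t\in(0,1)$, let its *level* $k(t)$ be the least positive integer $k$ such that $k!\,t$ is an integer. Each level contains finitely many points, and $k(t)\ge2$. In the variables $(x_0,x_1,x_2,z)$, consider
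$$
\sigma=\{x_0+tx_1+t^2x_2+(-1)^{k(t)}z\ge-k(t),\ t\in\mathbb Q\cap(0,1)\}\cup\{z\ge-2;\ -z\ge-2\}.
$$
We identify $(x_0,x_1,x_2)$ with the polynomial $P(t)=x_0+x_1t+x_2t^2$.

The only cluster point is $(0;-1)$, so $\sigma$ is a p-system. Its solution set is line-free and has $(1,0,0,0)$ as an interior point. The reduced system together with $(0;-1)$ is a compact subset of an open half-space through the origin. It therefore generates a closed cone [10, Corollary 9.6.1], and $\sigma$ is FM.

The last two inequalities define facets $W_-$ and $W_+$, as the points $(10,0,0,\mp2)$ show. For a rational $u\in(0,1)$ and $N>0$, let $E_u(N)$ be the segment of points $(P,z)$ with
$$
P(t)=N(t-u)^2-k(u)-(-1)^{k(u)}z,\qquad -2\le z\le2 .
$$
On this segment, inequality $u$ is active, and inequality $t$ has slack at least $N(t-u)^2+k(t)-k(u)-4$. For all large $N$ this is positive for every $t\ne u$. Hence inequality $u$ defines a facet $F_u$, and $E_u(N)\subset F_u$ joins $W_-$ to $W_+$. In particular, $\sigma$ is minimal.

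**THEOREM 4.2.** *In Example 4.1, no finite union of facets that includes $W_-$, $W_+$, and at least two other facets is simply connected. Consequently, for every $n\ge4$ there is a minimal FM p-system in $\mathbb R^n$, with only the trivial cluster point, whose solution set is $n$-dimensional, line-free, and not shellable.*

*Proof.* Let $U$ be such a union. Among its facets $F_t$, choose $F_u$ with the largest level $k=k(u)$, and let $F_{u'}$ be another one. Put
$$
\delta=\frac1{(k+1)!},\qquad c_1=u-\delta,\qquad c_2=u+\delta .
$$
Both $c_i$ have level $k+1$, so $F_{c_1}$ and $F_{c_2}$ are not facets of $U$. Also $u'\notin[c_1,c_2]$.

Consider the point $(P_0,z_0)$ given by
$$
P_0(t)=\frac{(t-u)^2}{2\delta^2}-\frac12-k,\qquad z_0=(-1)^k .
$$
At this point an inequality $t$ of level $m$ has slack
$$
\frac{(t-u)^2}{2\delta^2}-\frac12+(m-k)+(-1)^{m+k}.
$$
This is positive if $m=k$ or $m\ge k+2$. If $m=k+1$, then $|t-u|\ge\delta$, so the slack is nonnegative and vanishes only at $c_1$ and $c_2$. If $m<k$, then $|t-u|\ge(k+1)\delta$ and $m\ge2$, so the slack is at least $k^2/2+1$. Thus $(P_0,z_0)$ is feasible, and only inequalities $c_1$ and $c_2$ are active there.

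Define
$$
\Lambda(P)=x_0+\tfrac12(c_1+c_2)x_1+c_1c_2x_2,\qquad \Phi(P,z)=\bigl(\Lambda(P-P_0),\,z-z_0\bigr).
$$
For every real $v$, we have $\Lambda((t-v)^2)=(v-c_1)(v-c_2)$. Hence the zeros of $\Phi$ are the points
$$
\bigl(P_0+\lambda_1(t-c_1)^2+\lambda_2(t-c_2)^2,\ z_0\bigr).
$$
If such a point is feasible, inequalities $c_2$ and $c_1$ give $\lambda_1,\lambda_2\ge0$, and then no other inequality is active. Therefore $\Phi$ maps $U$ into $\mathbb R^2\setminus\{0\}$.

Join the endpoints of $E_u(N)$ and $E_{u'}(N)$ by a segment in $W_+$ and a segment in $W_-$. For large $N$ this gives a loop in $U$. The first coordinate of $\Phi$ is negative on $E_u(N)$ and positive on $E_{u'}(N)$. The second is positive on $W_+$ and negative on $W_-$. The image of the loop winds once around the origin, so $U$ is not simply connected.

By Lemma 2.3, the solution set $F$ is not shellable. For $n>4$, take $F\times[0,1]^{n-4}$, which has a copy of $F$ as a face. ∎

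## 5. A NONSHELLABLE p-POLYHEDRAL SET WITH BOUNDED FACETS

Put $d=n-1\ge3$. Our set will be the epigraph of the supremum of a family of affine functions on $\mathbb R^d$. We will arrange spheres along a ternary tree, so that a contractible union of projected facets containing one sphere must also contain one of its three successors.

Let $L$ be a family of affine functions. A subfamily $L'$ *dominates* on a set $X$ if, at each point of $X$, every member of $L\setminus L'$ is strictly smaller than some member of $L'$. For finite $L$, a member $p$ is a *bud* if the open convex cone
$$
R(p)=\{r:\ \nabla p\cdot r>\nabla\ell\cdot r\ \text{ for all }\ell\in L\setminus\{p\}\}
$$
is nonempty.

If $\gamma$ is the boundary of a triangle, then $H_{d-2}(\mathbb R^d\setminus\gamma)\cong\mathbb Z$. The class of a $(d-2)$-cycle in this group is its linking number with $\gamma$. We say that the triangle *links* the cycle if this number is $\pm1$. This property survives small motions of the vertices.

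**LEMMA 5.1.** *There is a family $\mathcal M=\{0,\alpha_1,\dots,\alpha_d,\beta_1,\beta_2,\beta_3,\beta'_1,\beta'_2,\beta'_3\}$ of distinct affine functions of $y\in\mathbb R^d$ with the following properties:*

*(a) $\alpha_\mu$ alone dominates at $(\mu,0,\dots,0)$, for $\mu=1,\dots,d$.*

*(b) $\beta'_j>\beta_j$ wherever $y_2<\frac12$.*

*(c) Each $\beta_j$ is a bud, and $R(\beta_j)$ contains a vector $r_j$ whose first two coordinates are $0$ and $1$.*

*(d) The half-space $y_2>0$ contains the boundary $\Sigma$ of a $(d-1)$-simplex and a triangle $q_1q_2q_3$ linking $\Sigma$. The functions $\alpha_\mu$ together dominate on $\Sigma$. At $q_m$, the two functions $\beta_j$ with $j\ne m$ are equal and dominate.*

*Proof.* Write $y=(u,y_d)$, and put $u^0=(0,1,0,\dots,0)$ and $u^*=3u^0$ in $\mathbb R^{d-1}$. The $d$ points $(2\mu,\mu^2,\dots,\mu^{d-1})$, $1\le\mu\le d$, are affinely independent. Subtract their barycenter to obtain vectors $g_\mu$, and set
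$$
\alpha_\mu(y)=g_\mu\cdot(u-u^0),\qquad A(u)=\max_\mu\alpha_\mu .
$$
For $c>0$, the sets $\{A\le c\}$ are simplices that contain $u^0$ in their interior and shrink to it as $c\to0$. Choose $\varepsilon>0$ so that $\{A\le2\varepsilon\}\subset\{\frac12<y_2<2\}$, and then choose $M>A(u^*)$. In particular, $M>2\varepsilon$. Define
$$
\beta_1=\varepsilon+y_d,\qquad\beta_2=\varepsilon-y_d,\qquad\beta_3=M(y_2-2),\qquad\beta'_j=\beta_j+\varepsilon(1-2y_2).
$$
Property (b) is immediate.

At $(\mu,0,\dots,0)$, the value of $\alpha_\nu$ is $-(\mu-\nu)^2$ plus a term independent of $\nu$. So $\alpha_\mu$ is the unique largest of these functions, and its value exceeds $2\varepsilon$. The remaining members of $\mathcal M$ are at most $2\varepsilon$ there. This proves (a).

With $e_i$ the unit vectors, (c) holds for $r_1=e_2+2Me_d$, $r_2=e_2-2Me_d$, and $r_3=e_2$. Indeed, the slope of each $\alpha_\mu$ along these vectors is at most $A(u^*)/2<M$.

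Finally, take
$$
\Sigma=\{y_d=0,\ A=2\varepsilon\},\qquad q_1=(u^*,\varepsilon-M),\qquad q_2=(u^*,M-\varepsilon),\qquad q_3=(u^0,0).
$$
At all these points $\beta_j'<\beta_j$. On $\Sigma$ we have $\beta_1=\beta_2=\varepsilon$ and $\beta_3<0$. The indicated pairs have the values $M$, $M$, and $\varepsilon$ at $q_1$, $q_2$, and $q_3$, and all other functions are smaller there. The boundary of the triangle crosses $y_d=0$ exactly twice: at $q_3$, inside the simplex bounded by $\Sigma$, and at $(u^*,0)$, outside it. This proves (d). ∎

Fix a compact convex set $D\subset\{y_2>0\}$ containing $\Sigma$ and the triangle in its interior. Let $B_k$ be the closed ball of radius $k$ about the origin. We use finite words $w$ in the letters $1,2,3$, and write $|w|$ for the length. Two words are *incomparable* if neither is an initial part of the other.

**CONSTRUCTION 5.2.** We build finite families $L_0\subset L_1\subset\cdots$. At stage $k$ we have functions $p_w\in L_k$ for $|w|\le k+1$. For $|w|\le k$ we also have pairwise disjoint $d$-element subfamilies $A_w\subset L_k$, compact convex sets $D_w$, and affine copies $\Sigma_w\subset D_w$ of $\Sigma$. No $p_v$ belongs to any $A_w$. The following conditions will hold, with domination referring to $L_k$.

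1. The functions $p_w$ with $|w|=k+1$ are buds of $L_k$.
2. $A_w$ dominates on $\Sigma_w$, for $|w|\le k$.
3. For $|w|=k$, there is a triangle $q_{w1}q_{w2}q_{w3}$ in $\operatorname{int}D_w$ linking $\Sigma_w$. At $q_{wm}$, the two functions $p_{wj}$ with $j\ne m$ are equal and dominate.
4. For $|w|<k$ and every choice of $\ell_j\in A_{wj}$, $j=1,2,3$, there is a triangle in $D_w$ linking $\Sigma_w$. At its $m$th vertex, the two functions $\ell_j$ with $j\ne m$ are equal and dominate. This triangle is kept at all later stages.
5. $p_w>p_v$ on $D_w$ whenever $v$ and $w$ are incomparable, $|w|\le k$, and $|v|\le k+1$.
6. For $1\le i\le k$, the family $L_i\setminus\{p_w:|w|=i+1\}$ dominates on $B_i$.
7. If $k\ge1$, the gradient of each member of $L_{k-1}$ is interior to the convex hull of the gradients of $L_k$.

Start with $L_0=\mathcal M$, $p_\emptyset=0$, $p_j=\beta_j$, $A_\emptyset=\{\alpha_1,\dots,\alpha_d\}$, $D_\emptyset=D$, and $\Sigma_\emptyset=\Sigma$.

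Suppose that stage $k-1$ is complete. We will attach a small copy of $\mathcal M$ to each bud $p_w$ with $|w|=k$. In Steps 1–3, cones $R(p_w)$ refer to $L_{k-1}$, the word $v$ has length $k-1$, and $\{i,j,m\}=\{1,2,3\}$.

*Step 1.* Choose nonconstant affine functions $\xi_{vi}$ such that:

- $\xi_{vi}$ vanishes at $q_{vj}$ and $q_{vm}$;
- $\nabla\xi_{vi}$ is orthogonal to some vector of $R(p_{vi})$;
- $\nabla\xi_{vi}$, $\nabla\xi_{vj}$, and $\nabla(p_{vi}-p_{vj})$ are linearly independent.

To see that this is possible, let $H_i=(q_{vj}-q_{vm})^\perp$. The gradients allowed by the first two requirements form a nonempty open subset of $H_i$, because $d\ge3$ and $R(p_{vi})$ is open and convex. By condition 3, the vector $g=\nabla(p_{vi}-p_{vj})$ lies in neither $H_i$ nor $H_j$. Both hyperplanes thus map isomorphically onto $\mathbb R^d/\mathbb Rg$, which has dimension at least two. So the third requirement holds on a dense open subset of $H_1\times H_2\times H_3$.

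*Step 2.* Choose closed balls $V_{vm}\subset D_v$ centered at $q_{vm}$. Make them so small that both $p_{vi}$ and $p_{vj}$ exceed all other members of $L_{k-1}$ on $V_{vm}$, and that every triangle with one vertex in each of the three balls links $\Sigma_v$.

By the linear independence in Step 1, there is $\eta>0$ such that each system
$$
\xi_{vi}(x)=\eta\mu,\qquad \xi_{vj}(x)=\eta\nu,\qquad p_{vi}(x)=p_{vj}(x)\qquad(1\le\mu,\nu\le d)\tag{1}
$$
has a solution in $\operatorname{int}V_{vm}$. Fix one solution of each system.

*Step 3.* Let $|w|=k$. Take a point $o$ with $\xi_w(o)=0$ and a vector $f_1$ with $\nabla\xi_w\cdot f_1=\eta$. Take also a basis $f_2,\dots,f_d$ of $(\nabla\xi_w)^\perp$ with $f_2\in R(p_w)$. After shortening $f_3,\dots,f_d$, we may assume that
$$
y_2f_2+\dots+y_df_d\in R(p_w)\qquad\text{for all }y\in D\cup\{r_1,r_2,r_3\}.
$$
Define an affine isomorphism $Y_w$ by
$$
Y_w^{-1}(y)=o+y_1f_1+N(y_2f_2+\dots+y_df_d),
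$$
and let $D_w$, $\Sigma_w$, $q_{wj}$ be the images of $D$, $\Sigma$, $q_j$ under $Y_w^{-1}$. The linear part of $Y_w^{-1}$ carries each $r_j$ into $R(p_w)$.

As $N\to\infty$, we have $Y_w(x)\to(\xi_w(x)/\eta,0,\dots,0)$ uniformly on compact sets. Using Lemma 5.1(a), we can therefore fix $N$ so large that:

- (A) $p_w$ exceeds all other members of $L_{k-1}$ on $D_w$;
- (B) the second coordinate of $Y_w$ is less than $\frac12$ on $B_k$;
- (C) at each solution fixed in Step 2 for a system (1) containing the equation $\xi_w(x)=\eta\mu$, the function $\alpha_\mu\circ Y_w$ is strictly the largest of the functions $\varphi\circ Y_w$, $\varphi\in\mathcal M$.

*Step 4.* For a small $\delta>0$, adjoin to $L_{k-1}$ the functions
$$
\varphi^w=p_w+\delta\,(\varphi\circ Y_w),\qquad \varphi\in\mathcal M\setminus\{0\},\quad |w|=k .
$$
They are distinct from each other and from the old functions when $\delta$ is small. Put $0^w=p_w$, $A_w=\{\alpha_1^w,\dots,\alpha_d^w\}$, and $p_{wj}=\beta_j^w$.

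*Step 5.* For each $\ell\in L_{k-1}$, adjoin $d+1$ further functions whose gradients span a small simplex with $\nabla\ell$ in its interior. Choose their constant terms so that these functions are new and are negative on $B_k$ and on every $D_w$ with $|w|\le k$. The resulting family is $L_k$.

**CLAIM 5.3.** *If $\delta$ and the simplices in Step 5 are small enough, then conditions 1–7 hold at stage $k$.*

*Proof.* We first consider the family obtained in Step 4. The instances of conditions 2, 4, and 6 inherited from stage $k-1$ are finitely many domination statements on compact sets. None of their dominating subfamilies contains a bud $p_w$ with $|w|=k$. On each of these sets, $\varphi^w\to p_w$ uniformly as $\delta\to0$, so the statements persist.

For $|w|=k$, the order of the functions $\varphi^w$ at a point $x$ is the order of the functions $\varphi$ at $Y_w(x)$. By (A), for small $\delta$ they exceed all remaining functions on $D_w$. Lemma 5.1(d) now gives condition 3 and the new instances of condition 2.

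The same comparison applies to slopes along the image of $r_j$, which lies in $R(p_w)$. With Lemma 5.1(c), it gives condition 1. Condition 5 follows from (A), from its earlier instances, and from $p_{wj}\to p_w$. By (B) and Lemma 5.1(b), we have $p_{wj}<(\beta'_j)^w$ on $B_k$, which gives the new instance of condition 6.

For condition 4, take a solution $x$ of (1) fixed in Step 2. By (C), there is a ball $V\subset V_{vm}$ about $x$ on which $\alpha_\mu\circ Y_{vi}$ and $\alpha_\nu\circ Y_{vj}$ are strictly the largest in their respective copies of $\mathcal M$. The function $p_{vi}-p_{vj}$ takes both signs on $V$. For small $\delta$ so does $\alpha_\mu^{vi}-\alpha_\nu^{vj}$, which therefore has a zero in $V$. At that zero, the two functions exceed the other members of their own copies. For small $\delta$ they also exceed all remaining functions, by Step 2.

Given $\ell_j\in A_{vj}$ for $j=1,2,3$, we thus obtain one such point in each ball $V_{vm}$. These three points span the required triangle.

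Step 5 gives condition 7. It preserves condition 1 when the simplices are small, because the new buds grow strictly faster than every member of $L_{k-1}$ in their chosen directions. It preserves all the domination statements because $0\in L_0$ and the added functions are negative on the sets concerned. ∎

Put $L=\bigcup_kL_k$, and define
$$
f=\sup_{\ell\in L}\ell,\qquad F=\{(x,h)\in\mathbb R^d\times\mathbb R:\ h\ge f(x)\}.
$$
Each member of $L$ appears at a finite stage, so conditions 2, 4, and 6 hold for $L$. A *cell* is a $d$-dimensional set of the form $\{f=\ell\}$ with $\ell\in L$.

**CLAIM 5.4.** *$F$ is an $n$-dimensional line-free p-polyhedral set with bounded facets. Vertical projection is a homeomorphism from $\operatorname{bd}F$ onto $\mathbb R^d$ which carries facets onto cells.*

*Proof.* By condition 6, $f$ is a finite maximum on each ball. Hence $F$ is quasipolyhedral and $n$-dimensional, and the statement about projection follows. By condition 7, in any direction each $\ell\in L$ grows more slowly than some other member of $L$. Thus no cell contains a ray, and the facets are bounded. A line in $F$ could be translated into a facet, so there is none. Lemma 2.1(iii) now applies. ∎

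**CLAIM 5.5.** *If $v$ and $w$ are incomparable, then $D_v\cap D_w=\emptyset$.*

*Proof.* By condition 5, $p_w-p_v$ is positive on $D_w$ and negative on $D_v$. ∎

**CLAIM 5.6.** *If a finite union $U$ of cells contains $\Sigma_w$ for all words of length $k$, then $H_{d-2}(U)$ has rank at least $3^k$.*

*Proof.* Call a word $w$ *covered* if $\Sigma_w\subset U$. By condition 2, every cell meeting $\Sigma_w$ belongs to a function of $A_w$. The families $A_w$ are disjoint, so only finitely many words are covered. Extend each word of length $k$ to a covered word of greatest possible length. This gives a set $S$ of $3^k$ pairwise incomparable words.

Let $w\in S$. For each $j$, some point of $\Sigma_{wj}$ lies outside $U$. It lies in the cell of some $\ell_j\in A_{wj}$, and this cell is not one of the cells of $U$. Let $\gamma_w\subset D_w$ be the boundary of the triangle that condition 4 assigns to $\ell_1,\ell_2,\ell_3$.

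For each side of this triangle, one $\ell_j$ exceeds every function outside $\{\ell_1,\ell_2,\ell_3\}$ at both endpoints, and hence along the whole side. Therefore $\gamma_w$ meets only the cells of $\ell_1,\ell_2,\ell_3$, and so $\gamma_w\cap U=\emptyset$.

Linking with $\gamma_w$ consequently defines a homomorphism $H_{d-2}(U)\to\mathbb Z$, whose value on $\Sigma_w$ is $\pm1$. For $v\in S\setminus\{w\}$, its value on $\Sigma_v$ is zero: the cycle $\Sigma_v$ bounds in the convex set $D_v$, which misses $\gamma_w$ by Claim 5.5. The classes of the spheres $\Sigma_w$, $w\in S$, are thus linearly independent. ∎

Each $\Sigma_w$ is covered by at most $d$ cells. Together with Lemma 2.3, the claims give the main result.

**THEOREM 5.7.** *For every $n\ge4$ there is a minimal p-system in $\mathbb R^n$ whose solution set $F$ is $n$-dimensional and line-free, has bounded facets, and satisfies the following:*

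*(i) For each $k\ge0$ there is a set of at most $(n-1)3^k$ facets such that every finite union $U$ of facets including them has $\operatorname{rank}H_{n-3}(U)\ge3^k$.*

*(ii) For every enumeration $G_1,G_2,\dots$ of the facets, the rank of $H_{n-3}(G_1\cup\dots\cup G_j)$ tends to infinity with $j$.*

*(iii) $F$ is not shellable.*

Write each $\ell\in L$ as $\ell(x)=2s\cdot x-\|s\|^2+\omega$. The cells then form the power diagram of the sites $s$ with weights $\omega$ (see [3]). The case $n=4$, $k=0$ gives the following.

**COROLLARY 5.8.** *There is a locally finite power diagram of $\mathbb R^3$, with bounded cells, in which some set of at most three cells is contained in no simply connected finite union of cells.*

**REMARK 5.9.** Shellings of infinite complexes are sometimes allowed to be arbitrary well-orderings [5]. The set in Theorem 5.7 has no shelling in this wider sense either. Suppose it had one. Start from the facets given by (i) for $k=0$, and repeatedly adjoin all earlier facets that meet a facet already taken. Each facet meets finitely many others, and there is no infinite descending sequence. By König's lemma, the resulting set is finite. In the induced order it is a partial shelling, which contradicts (i) and Lemma 2.3.

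**REMARK 5.10.** For $n\ge4$, Theorems 4.2 and 5.7 show that neither bounded facets nor the FM condition alone implies shellability, although the two together do, by Corollary 3.3. Two questions are not settled here. We do not know whether bounded facets and finitely many cluster points suffice, nor whether a nonshellable p-polyhedral set can have only simplices as facets.
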